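# A Short Proof of Exact Equivariance for Entity-Relationship Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The content of a relational database does not depend on how its instances are numbered. Graham, Wang and Ravanbakhsh gave a parameter-tying scheme for feed-forward layers on such data. Their main theorem says that the scheme is equivariant to these renumberings, is equivariant to no other permutation, and contains every equivariant layer. We derive all three assertions from one elementary lemma about lists of database cells, applied to lists of two cells and to the list of all cells. The proof has no case analysis and uses no outside result. It covers every schema and any number of instances.

## 1 Introduction

A relational database records values attached to tuples of *instances*, such as the grade of a student in a course. Each instance belongs to an *entity*, and each table belongs to a *relation* among entities. Renumbering the students moves entries in every table that mentions a student. Permutations of the entries that arise from such renumberings are called *legal*.

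The main theorem of Graham et al. [1, Theorem 5.1] makes three assertions about a layer whose weights are tied according to the equality patterns of their indices.

- **Equivariance.** The layer commutes with every legal permutation.
- **Exactness.** It commutes with no other permutation.
- **Maximality.** Every layer that commutes with the legal permutations is tied in this way.

Most of their proof is spent on exactness. They show in stages that a commuting permutation matrix is block diagonal, that its blocks are Kronecker products, and that the factors belonging to one entity agree.

In this paper we avoid the factorization. Write down every cell of the database in one list, and write the image of each cell underneath. An equality between two instances involves at most two cells, and the weight matrix records the equalities within every pair of cells. So the two lists have the same equality pattern, and reading downwards gives the renumbering, for all entities and tables at once. Sections 3–5 set up the statement, and Section 6 contains the whole proof.

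## 2 Related Literature

Equivariant linear layers were characterized for sets by Zaheer et al. [2] and for exchangeable tensors by Hartford et al. [3]. Maron et al. [4] treated higher-order tensors, including those with several node sets, by identifying orbits of index tuples with equality patterns; see also Pearce-Crump [5]. Our Lemma 1 is this standard fact, and our proofs of equivariance and maximality follow their argument.

The link between equivariance and symmetries of the weights appears in Shawe-Taylor [6] and Ravanbakhsh et al. [7]. The latter call exactness *unique equivariance*. In group theory it corresponds to Wielandt's notion of a *2-closed* group [8]. Hume et al. [9] study its failure in general architectures.

The device of listing all points comes from Cherlin's theory of *binary* permutation groups, where it shows that such groups are 2-closed; see Gill, Liebeck and Spiga [10, proof of Lemma 1.1.11]. The ingredients are therefore classical. Our contribution is to observe that, with this device, the lemma already needed for maximality also proves exactness. The only earlier proof of the full theorem that we know is the one in [1]. Appendix A gives a comparison.

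## 3 Representing Relational Data

For each entity $d\in\{1,\dots,D\}$, let $\mathbb I_d$ be its set of instances, of finite size $N_d\ge 1$. We take these sets to be pairwise disjoint.

There are finitely many relations $R_1,\dots,R_m$, each a list of entities. An entity may occur several times in a list, and different relations may have the same list. Thus both kinds of multiset in [1] are allowed.

A **cell** $u$ of the relation $R_i=(d_1,\dots,d_r)$ consists of the label $\rho(u)=i$ and a tuple
$$(u_1,\dots,u_r)\in \mathbb I_{d_1}\times\dots\times \mathbb I_{d_r}.$$
It is a position in the $i$-th data tensor. Let $\Omega$ be the set of all cells and $N=|\Omega|$. The vectorized database is a vector $\mathbf x\in\mathbb R^\Omega$. As in the theorem of [1], the tensors are dense, so $\mathbf x$ is arbitrary.

## 4 Symmetries of the Cells

**Group action.** A **relabeling** is a permutation $g$ of $\bigcup_d\mathbb I_d$ that maps each $\mathbb I_d$ to itself. It acts on cells by
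$$\rho(gu)=\rho(u),\qquad (gu)_s=g(u_s).$$
A permutation of $\Omega$ is **legal** if it equals $u\mapsto gu$ for some relabeling $g$.

**Matrix form.** Any permutation $\pi$ of $\Omega$ has a matrix $\mathbf G_\pi$, defined on the standard basis by $\mathbf G_\pi\mathbf e_u=\mathbf e_{\pi u}$. The next claim only checks that our notation agrees with [1].

> **Claim 1.** The matrices of legal permutations are exactly the matrices $\bigoplus_{i}\bigotimes_{d\in R_i}\mathbf G^d$, where each $\mathbf G^d$ is a permutation matrix on $\mathbb I_d$.

*Proof.* Choosing $\mathbf G^1,\dots,\mathbf G^D$ is the same as choosing a relabeling $g$. The vector $\mathbf e_u$ is $\mathbf e_{u_1}\otimes\dots\otimes\mathbf e_{u_r}$ in summand $\rho(u)$. The displayed matrix sends it to $\mathbf e_{g(u_1)}\otimes\dots\otimes\mathbf e_{g(u_r)}$ in the same summand, which is $\mathbf e_{gu}$. ∎

## 5 Equivariant Layers for Relational Data

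A layer is a map $f(\mathbf x)=\sigma(\mathbf W\mathbf x)$, where $\mathbf W\in\mathbb R^{\Omega\times\Omega}$ and $\sigma$ acts entrywise. We assume that $\sigma$ is injective, which includes the strictly monotonic activations used in the proof in [1]. The layer **commutes with** $\pi$ if $f(\mathbf G_\pi\mathbf x)=\mathbf G_\pi f(\mathbf x)$ for all $\mathbf x$.

> **Definition 1** ([1]). A layer is an *Equivariant Entity-Relationship Layer* (EERL) if the permutations of $\Omega$ with which it commutes are exactly the legal ones.

The positions $(u,v)$ with $\rho(u)=i$ and $\rho(v)=j$ form the **block** $\mathbf W^{i,j}$.

### 5.1 Tying by Equality Patterns

The **word** of a list of cells is the concatenation of their tuples. Consider two lists $(u^1,\dots,u^k)$ and $(v^1,\dots,v^k)$ with $\rho(u^j)=\rho(v^j)$ for all $j$. Their words $a_1\dots a_L$ and $b_1\dots b_L$ have the same length. We call such lists **equivalent**, written $\sim$, if
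$$a_p=a_q\iff b_p=b_q\qquad\text{for all }p,q. \tag{1}$$

The matrix $\mathbf W$ is **tied** if
$$(u,v)\sim(u',v')\ \Longrightarrow\ W_{u,v}=W_{u',v'}.$$
This is the scheme of [1, Section 5.1]. There the patterns are compared one entity at a time, which gives the same condition because instances of different entities are never equal.

**Example 1.** The pairs
$$\big(\text{takes(Ann, Logic)},\ \text{prereq(Logic, Algebra)}\big)$$
and
$$\big(\text{takes(Bo, Algebra)},\ \text{prereq(Algebra, Topology)}\big)$$
are equivalent. In each word, the only repetition is between the second and third letters. The two pairs therefore share a weight.

Exactness also requires that different free parameters do not coincide by accident. We call $\mathbf W$ **separating** if:

- **(S1)** $W_{u,u}\ne W_{v,v}$ whenever $\rho(u)\neq\rho(v)$;
- **(S2)** inequivalent positions in the same block hold different values.

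Both conditions hold for a tied matrix whose free parameters are distinct.

> **Theorem 5.1** (Graham, Wang and Ravanbakhsh). For any relations and any numbers of instances, the layer $f(\mathbf x)=\sigma(\mathbf W\mathbf x)$ has the following properties.
>
> **(If.)** If $\mathbf W$ is tied, then $f$ commutes with every legal permutation. If $\mathbf W$ is also separating, then $f$ commutes with no other permutation, so it is an EERL.
>
> **(Only if.)** If $f$ commutes with every legal permutation, and in particular if it is an EERL, then $\mathbf W$ is tied.

In [1] this is stated as "EERL if and only if tied", with separation left implicit. Their proof uses (S1) in the first of its three cases and (S2) in the other two. Some such condition is necessary, because $\mathbf W=0$ is tied and commutes with every permutation.

The theorem can also be read as a statement about the scheme as a whole, with no condition on parameter values. Since separating tied matrices exist, *a permutation commutes with all tied layers if and only if it is legal, and the tied layers contain every family of layers with this property.*

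## 6 Proofs

### 6.1 Lemma 1 and Proof

> **Lemma 1.** Two lists of cells are equivalent if and only if some relabeling carries the first to the second, term by term.

*Proof.* (⇐) A relabeling preserves $\rho$ and is injective on instances, so (1) holds.

(⇒) By (1), the rule $a_p\mapsto b_p$ is well defined and injective. Corresponding cells belong to the same relation, so $a_p$ and $b_p$ are instances of the same entity. For each $d$, the rule is therefore an injection from a subset of the finite set $\mathbb I_d$ into $\mathbb I_d$. Extend it to a permutation of $\mathbb I_d$. ∎

### 6.2 Proof of Theorem 5.1

Since $\sigma$ acts entrywise, $\mathbf G_\pi f(\mathbf x)=\sigma(\mathbf G_\pi\mathbf W\mathbf x)$. Since $\sigma$ is injective, $f$ commutes with $\pi$ exactly when $\mathbf W\mathbf G_\pi=\mathbf G_\pi\mathbf W$, that is, when $\mathbf G_\pi^{\top}\mathbf W\mathbf G_\pi=\mathbf W$. In entries, this reads
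$$W_{\pi u,\pi v}=W_{u,v}\qquad\text{for all }u,v\in\Omega. \tag{2}$$

#### 6.2.1 The if statement

*Equivariance.* Let $\mathbf W$ be tied and $\pi$ legal. Lemma 1 gives $(u,v)\sim(\pi u,\pi v)$ for all $u,v$, so (2) holds.

*Exactness.* Let $\mathbf W$ be separating, and let $\pi$ be any permutation satisfying (2). Taking $v=u$ and using (S1) gives $\rho(\pi u)=\rho(u)$ for all $u$. Hence $(u,v)$ and $(\pi u,\pi v)$ lie in the same block, and (2) with (S2) gives
$$(u,v)\sim(\pi u,\pi v)\qquad\text{for all }u,v\in\Omega. \tag{3}$$

List all the cells as $u^1,\dots,u^N$. Any two letters of the word of this list come from cells $u$ and $v$, possibly the same cell. By (3), they are equal exactly when the corresponding letters of $\pi u$ and $\pi v$ are equal. Therefore
$$(u^1,\dots,u^N)\sim(\pi u^1,\dots,\pi u^N).$$
Lemma 1 gives a relabeling $g$ with $gu=\pi u$ for every cell $u$. So $\pi$ is legal. ∎

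#### 6.2.2 The only if statement

*Maximality.* Suppose that (2) holds for every legal permutation, and let $(u,v)\sim(u',v')$. Lemma 1 gives a relabeling $g$ with $gu=u'$ and $gv=v'$. Then $W_{u',v'}=W_{gu,gv}=W_{u,v}$, so $\mathbf W$ is tied. ∎

## Conclusion

The equality pattern of a list of cells determines the list up to relabeling. For pairs of cells, this gives equivariance and maximality. For the list of all cells, it gives exactness. Self-relations, repeated relations, shared entities and entities with few instances need no separate treatment.

## A A More Detailed Comparison with Earlier Work

### A.1 Relation to the Proof of Graham et al.

| Task | In [1, Appendix G] | Here |
|---|---|---|
| Equivariance | An index lemma and an entrywise Kronecker computation | Relabelings preserve equalities |
| Exactness | A factorization lemma and three cases for an illegal permutation | Lemma 1 for the list of all cells |
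| Maximality | A permutation built from swaps, with four cases for the entity | Lemma 1 for two cells |

The closest step in [1] is at the end of the proof of their Lemma 1. There, equalities between two index tuples are used to match Kronecker factors that have already been obtained. Section 6.2.1 uses these equalities to construct the relabeling directly.

This also bypasses two steps of [1] that need repair.

1. The forward implication of their Lemma 1 infers a Kronecker factorization from the preservation of the equality pattern of each single index tuple. That condition is vacuous for a relation without repeated entities. The implication itself can fail off the diagonal: for $R_i=(1,2)$ and $R_j=(3)$, the block $\mathbf W^{i,j}$ is constant, so all row and column permutations preserve it.
2. The swaps used for maximality need not define a function. For a single set and the equivalent pairs $(1,2)$ and $(2,3)$, they send $2$ to both $1$ and $3$.

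Neither point affects Theorem 5.1 as stated above.

### A.2 Relation to Closures of Direct Products

Another route would combine [4] and [7] with the fact that 2-closure commutes with direct products, acting on disjoint unions or on Cartesian products (see the introduction of [11]). That fact concerns factors that act independently. In a database, one symmetric group acts on several axes and several tensors at once. This route therefore needs both the product formulas and a further argument to match the factors. Section 6 needs neither.

## B Biases, Channels and ReLU

**Bias parameters.** Call $\mathbf b\in\mathbb R^\Omega$ tied if $b_u=b_v$ whenever $u\sim v$ as lists of length one. For injective $\sigma$, the layer $\sigma(\mathbf W\mathbf x+\mathbf b)$ commutes with $\pi$ exactly when
$$\mathbf W\mathbf G_\pi\mathbf x+\mathbf b=\mathbf G_\pi\mathbf W\mathbf x+\mathbf G_\pi\mathbf b\qquad\text{for all }\mathbf x.$$
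Setting $\mathbf x=0$ shows that this is equivalent to $\mathbf G_\pi\mathbf b=\mathbf b$ together with (2). By Lemma 1, $\mathbf b$ is fixed by all legal permutations exactly when it is tied. So Theorem 5.1 holds with "$\mathbf W$ and $\mathbf b$ are tied" in place of "$\mathbf W$ is tied".

**Multiple channels.** With $K$ input and $K'$ output channels, regard each $W_{u,v}$ as a $K'\times K$ matrix. Permutations act on cells only, so (2) is unchanged. The rest of the proof only tests entries for equality, and applies as written.

**ReLU.** Injectivity of $\sigma$ was used only to recover a matrix $\mathbf A$ from the map $\mathbf x\mapsto\sigma(\mathbf A\mathbf x)$. For $\sigma(t)=\max(t,0)$ this is still possible, since $\mathbf A\mathbf x=\sigma(\mathbf A\mathbf x)-\sigma(\mathbf A(-\mathbf x))$. Theorem 5.1 therefore also holds for ReLU layers without bias.
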